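\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}_{\P}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Cost of Heterogeneity in Federated Logistic Regression:\\ Estimation and Inference with Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

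\begin{abstract}
Federated learning aims to match the accuracy of pooled data without moving the data. Given many rounds, Local SGD achieves this even for heterogeneous clients. This paper determines what arbitrary protocols can achieve with few rounds, for well-conditioned logistic regression in dimension $d$ with $n=\mathrm{poly}(d)$ observations per client. We show that attaining the pooled rate in one round requires $\Omega(nd)$ bits, which is the size of the raw data up to a logarithm. The same is true of a single confidence interval for a coefficient named in advance. More generally, if the local parameters are within $\zeta$ of the global one and each message has $B=d^\kappa$ bits, where $2\le q<\kappa<q+1$ for an integer $q$, the optimal squared error added by one-round communication is $\zeta^{2q}d^2/B$ up to logarithms. With further rounds the optimal order of convergence is exactly $q$. For non-integer $\kappa\ge7/3$, this determines the minimal number of rounds for the pooled rate to within one. The lower bounds place no structural restriction on the protocol.
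\end{abstract}

\section{Introduction}

In \textit{federated learning}, a server fits one model to data held by several clients and sees only the messages that they send \citep{mcmahan}. The approach rests on the hope that messages much shorter than the data lose nothing statistically.

Suppose that client $k\in[K]$ holds $n$ independent observations from a distribution $\cD_k$. For given weights $p_k$, the target is
\begin{equation}\label{eq:target}
x^*=\argmin_{x\in\R^d} f(x),\qquad f(x)=\sum_{k=1}^Kp_kf_k(x),\qquad f_k(x)=\E_{\xi\sim\cD_k}f(x;\xi).
\end{equation}
If the $\cD_k$ coincide, one round of communication is enough under standard conditions: the server averages the local estimates \citep{zdw}. If they differ, that average converges to the wrong point.

\citet{li} showed that Local SGD overcomes this difficulty. For suitable communication schedules its averaged iterate has the asymptotic covariance of the pooled estimator, and its path yields valid confidence intervals. Heterogeneity leaves no trace in their limit theorems. However, their number of rounds exceeds $\sqrt n$, and the failure of averaging does not show that a better one-round method must fail too.\footnote{Comments in the arXiv source of \citet{li} mention an omitted example in which one-shot averaging fails for logistic regression. That remark prompted question (i) below.} Indeed, their two running examples are linear and logistic regression, and the first is solved in one round by sending $O(d^2)$ cross-products, however different the clients are.

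Logistic regression therefore raises three questions:
(i) how many bits are needed to match pooled accuracy in one round;
(ii) how the answer changes with the degree of heterogeneity and with additional rounds;
(iii) whether a confidence interval for one coefficient is cheaper than estimating them all.
To our knowledge, the best lower bound available for (i) in well-conditioned regression is the $\Omega(d^2)$ bound for quadratic losses of \citet{as}. No quadratic example can give much more.

We answer these questions over all protocols, when $n$ grows polynomially in $d$. The answer to (i) is $nd$ bits, up to a logarithm. At constant heterogeneity, uploading as many raw records as fit in the message is an optimal one-round method. For (ii), the governing quantity is $q=\lfloor\log_dB\rfloor$, the order of the highest derivative tensor that fits in a $B$-bit message. Heterogeneity of size $\zeta$ adds $\zeta^{2q}d^2/B$ to the squared error after one round, and the exponent of this added error grows like $q^R$ over $R$ rounds. In particular, the quadratic convergence of Newton's method cannot be improved in order with fewer than about $d^3$ bits per round. The answer to (iii) is no for one round: a single interval of length $O(n^{-1/2})$ already costs $\Omega(nd)$ bits.

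The lower bounds have two ingredients. We first construct isotropic sub-Gaussian covariates for which $x^*$ encodes a composition of random polynomial maps of degree $q$, held alternately by different clients. We then prove that such a composition cannot be evaluated, even approximately, in too few rounds. This second step uses Talagrand's transportation inequality.

Section~\ref{sec:problem} defines the model and discusses earlier work. Section~\ref{sec:est} gives the lower and upper bounds for estimation, Section~\ref{sec:inf} treats confidence intervals, and Section~\ref{sec:con} lists what remains open. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

An observation is a pair $\xi=(a,b)\in\R^d\times\{0,1\}$, and the loss is
\[
f(x;\xi)=\psi(a^\top x)-b\,a^\top x,\qquad \psi(t)=\log(1+e^t).
\]
Every derivative of $\psi$ is bounded, and $\psi''>0$. The number of clients $K\ge2$ and the positive weights $p_k$, which sum to one, are fixed. The samples of different clients are independent.

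Let $\widehat f_k$ be the empirical loss of client $k$, and put $\widehat f=\sum_kp_k\widehat f_k$. The \textit{pooled estimator} $x^\dagger$ and the \textit{local estimators} $x_k^\dagger$ minimize $\widehat f$ and $\widehat f_k$ over $\{\|x\|\le4\}$. Under our assumptions the constraint is inactive with probability tending to one, and $\|x^\dagger-x^*\|^2=O_\P(d/n)$. We call $d/n$ the \textit{pooled rate}.

Norms are Euclidean for vectors and spectral for matrices. Stochastic orders are uniform over the class of distributions under consideration. We write $X=\tO(Y)$ if $\P(\|X\|>Y\log^Cd)\to0$ for some constant $C$.

\subsection{Communication Protocols}

An \textit{$(R,B)$-protocol} has $R$ rounds. In each round the server broadcasts a message of any length, and then all clients simultaneously upload $B$ bits each. An upload may be any measurable function of the client's data, the broadcasts so far, and public and private randomness. After round $R$ the server outputs an estimate $\widehat x$. Computation and memory are unrestricted. Finite-precision versions of Local SGD, control-variate methods, Newton methods, sketches and synthetic-data methods all fit this definition.

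\subsection{Related Work}

Following \citet{li}, the distribution theory of Local SGD has been extended to decentralized networks \citep{gu} and to finite-sample Gaussian approximation \citep{levin}. \citet{mangold} expanded its heterogeneity bias and reduced it by extrapolation. These results concern particular algorithms.

A separate line of work seeks accurate summaries that need only one or two rounds. Examples are Hessian-weighted averaging \citep{linxi}, polynomial approximate sufficient statistics \citep{huggins}, and surrogate likelihoods corrected to first or second order \citep{jly,duan}. Our upper bound uses the surrogate idea at order $q$, with a subsample from every client in place of one client's data. Local convergence of order $q$ is familiar from tensor methods \citep{doikov}. Our main contribution is the converse.

Statistical lower bounds under communication constraints usually give every machine data from one distribution \citep{zdjw,barnes}. The difficulty there comes from a large number of machines, whereas two clients suffice for our bounds. For arbitrary local objectives, \citet{tl} and \citet{ghadiri} studied the total number of bits. The closest work is that of \citet{as}. Besides the one-round bound above, they proved multi-round bounds under a structural assumption on the algorithm and asked for bounds without it. Theorem~\ref{thm:lower} gives such bounds for messages long enough to hold Hessians, where quadratic problems become trivial. We borrow from them the device of dividing a chain between two machines, and from pointer chasing \citep{nw} the device of revealing one more link after each round.

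Data compression for logistic regression has also been studied. \citet{munteanu} proved a space bound nearly linear in $n$ for nearly separable data. \citet{dexter}, building on \citet{lww}, showed that approximating the loss within relative error $\epsilon$ at all parameters takes $\widetilde\Omega(d/\epsilon^2)$ bits. These arguments use parameters of large norm. We ask only for the minimizer, or one of its coordinates, and keep both the parameters and the condition number bounded.

\section{Statistical Estimation with Few Rounds}\label{sec:est}

We begin with the class of problems.

\begin{asmp}[Regularity of the covariates]\label{a:cov}
At every client, $\E aa^\top\succeq\mu I$ and $\E\exp\{(a^\top u)^2/\sigma^2\}\le2$ for all unit vectors $u$. Here $\mu\in(0,1/2]$ and $\sigma\ge3$ are fixed.
\end{asmp}

This assumption makes each $f_k$ smooth and strongly convex on bounded sets, with constants independent of $d$. The covariate distributions are unknown and may differ between clients.

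\begin{asmp}[Heterogeneous local models]\label{a:het}
At client $k$ we have $\P(b=1\mid a)=\psi'(a^\top x_k^*)$. The vectors $x_1^*,\dots,x_K^*$ and $x^*$ have norm at most $2$, and $\max_k\|x_k^*-x^*\|\le\zeta$, where $0<\zeta\le1$.
\end{asmp}

Each local model is thus correctly specified. Let $\cP_d(\zeta)$ denote the set of instances $(\cD_1,\dots,\cD_K)$ that satisfy Assumptions~\ref{a:cov} and~\ref{a:het}.

\begin{asmp}[Polynomial scaling]\label{a:scale}
As $d\to\infty$, we have $n\asymp d^\alpha$, $B\asymp d^\kappa$ and $\zeta\asymp d^{-\beta}$ for fixed $\alpha>1$, $\kappa>2$ and $\beta\ge0$.
\end{asmp}

The condition $\alpha>1$ makes the pooled estimator consistent, and $\kappa>2$ lets a client send its Hessian. The case $\beta=0$ is that of constant heterogeneity. Our main theorem does not need Assumption~\ref{a:scale}.

\begin{thm}[Lower bound for all protocols]\label{thm:lower}
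Fix integers $q\ge2$ and $R\ge1$. There are constants $c>0$ and $d_0$, depending only on $q$, $R$, $K$ and the weights, with the following property. Let $d\ge d_0$, $d^2\le B\le c\,d^{q+1}$, $0<\zeta\le1$ and $n\ge1$. For every $(R,B)$-protocol there is an instance in $\cP_d(\zeta)$ on which
\[
\P\left(\|\widehat x-x^*\|^2\ \ge\ c\,d\left(\frac{\zeta^{2q}d}{B}\right)^{q^{R-1}}\right)\ge0.9 .
\]
\end{thm}

The hard instances look benign. Every client has an intercept, standard normal marginals for the other covariates, and $\E aa^\top=I$. The covariate distributions differ only in their higher-order dependence.

Algorithm~\ref{alg} gives the corresponding upper bound. Each client uploads $N=\lfloor B/(d\log^2d)\rfloor$ random records, whose average loss we denote by $f_k^\sub$. It also uploads the first $q$ derivatives of $\widehat f_k$ at an anchor point $v_k$. The server then forms
\begin{equation}\label{eq:sur}
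\widetilde f_k(x)=f_k^\sub(x)+\sum_{j=1}^q\frac1{j!}\nabla^j(\widehat f_k-f_k^\sub)(v_k)\big[(x-v_k)^{\otimes j}\big].
\end{equation}
Real numbers are sent with $O(\log d)$ bits. If $N\ge n$, the clients simply upload everything.

\begin{algorithm}[t]
\caption{Subsampling with a Taylor correction}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} order $q$, number of rounds $R$, subsample size $N$, radius $\varrho=\exp(-\sqrt{\log d})$.
\FOR{round $r=1$ {\bfseries to} $R$}
\FOR{each client $k$}
\STATE Set $v_k=x_k^\dagger$ if $r=1$, and $v_k=x_{r-1}$ otherwise.
\STATE Upload $v_k$, a fresh uniformly random subset of $N$ records, and $\nabla^j\widehat f_k(v_k)$ for $1\le j\le q$.
\ENDFOR
\IF{$r=1$ and $\beta=0$}
\STATE The server sets $x_1=\argmin\{\sum_kp_kf_k^\sub(x):\|x\|\le4\}$.
\ELSE
\STATE The server sets $x_r=\argmin\{\sum_kp_k\widetilde f_k(x):\|x-v_1\|\le\varrho\}$.
\ENDIF
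\ENDFOR
\STATE {\bfseries Return:} $x_R$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a:cov}--\ref{a:scale} hold, and fix integers $2\le q<\kappa$ and $R\ge1$. For large $d$, Algorithm~\ref{alg} is an $(R,B)$-protocol. For some $\epsilon>0$ it satisfies
\[
\|x_R-x^\dagger\|^2=\tO\Big(\Delta_R+\frac{d^{1-\epsilon}}n\Big),
\qquad\text{where}\quad
\Delta_R=\zeta^{2q^R}\Big(\frac{d^2}B\Big)^{(q^R-1)/(q-1)}.
\]
\end{thm}

When $\Delta_R$ is polynomially smaller than $d/n$, the distance from the output to the pooled estimator is therefore negligible at the pooled rate. Table~\ref{tab} compares the two theorems. Up to logarithms, they agree for one round at every bandwidth, and for every $R$ at the top of each bandwidth range.

\begin{table}[t]
\centering
\caption{Squared error due to communication, up to constants and logarithms. Except in the first row, $\kappa>q$ and $B\le cd^{q+1}$.}\label{tab}
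\begin{tabular}{lcc}
\toprule
Case & Lower bound & Upper bound\\
\midrule
One round, $\zeta\asymp1$, any $\kappa>2$ & $d^2/B$ & $d^2/B$\\
One round & $\zeta^{2q}d^2/B$ & $\zeta^{2q}d^2/B$\\
$R$ rounds, $B=\lfloor cd^{q+1}\rfloor$ & $d\,(\zeta^2/d)^{q^R}$ & $d\,(\zeta^2/d)^{q^R}$\\
$R$ rounds & $\zeta^{2q^R}d\,(d/B)^{q^{R-1}}$ & $\zeta^{2q^R}(d^2/B)^{(q^R-1)/(q-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[One round costs the whole data set]\label{cor:one}
Fix $\zeta\in(0,1]$ and $\alpha>1$, and let $n\asymp d^\alpha$. There is $c>0$ such that the following holds for each fixed $L\ge1$ and all large $d$. If a $(1,B)$-protocol satisfies $\P(\|\widehat x-x^*\|^2\le Ld/n)\ge1/2$ throughout $\cP_d(\zeta)$, then $B\ge c\,nd/L$.
\end{cor}

For comparison, $O(d\log d)$ bits give the pooled rate when the local parameters coincide, and $O(d^2\log d)$ bits suffice for heterogeneous least squares. It is the combination of heterogeneity and a nonlinear link that raises the cost to $nd$.

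Let $R^*$ be the least $R$ for which some sequence of $(R,B)$-protocols has $\|\widehat x-x^*\|^2=O_\P(d/n)$ uniformly on $\cP_d(\zeta)$.

\begin{cor}[The number of rounds]\label{cor:rounds}
Let Assumption~\ref{a:scale} hold with $\kappa$ not an integer, and put
\[
q=\lfloor\kappa\rfloor,\qquad R_0=\max\left\{1,\ 1+\Big\lceil\log_q\frac{\alpha}{\kappa-1+2q\beta}\Big\rceil\right\}.
\]
\begin{enumerate}
\item[\emph{(i)}] If $\kappa+2q\beta>\alpha+1$, then $R^*=1$. If $\kappa+2q\beta<\alpha+1$, then $R^*\ge2$.
\item[\emph{(ii)}] If $\kappa\ge7/3$, then $R_0\le R^*\le R_0+1$.
\item[\emph{(iii)}] If $2<\kappa<7/3$, then $R_0\le R^*\le R_0-1+\lceil\log_2\frac{\kappa-1}{\kappa-2}\rceil$.
\end{enumerate}
\end{cor}

Thus $R^*=\log_q\log_dn+O(1)$, where the $O(1)$ term does not grow with $\alpha$. The two theorems often determine $R^*$ exactly. For example, take $n=d^{10}$ and $\zeta=1$. Then $R^*=4$ for $2.6<\kappa<3$, $R^*=3$ for $3<\kappa<4$, $R^*=2$ for $4<\kappa<11$, and $R^*=1$ for $\kappa>11$. A second round lowers the required bandwidth from about $d^{11}$ to about $d^4$.

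\section{Statistical Inference with Few Rounds}\label{sec:inf}

A statistician often needs only one coefficient. We first record how to obtain intervals from Algorithm~\ref{alg}, and then show that naming the coefficient in advance does not help in one round.

\subsection{The Plug-in Method}

Let $G=\nabla^2f(x^*)$ and $S=\sum_kp_k^2S_k$, where $S_k$ is the covariance of $\nabla f(x^*;\xi)$ under $\cD_k$. The matrix $G^{-1}SG^{-1}$ is the benchmark covariance of \citet{li}. It can be attained by the classical one-step construction \citep{bickel}.

In one additional round, client $k$ uploads $\nabla\widehat f_k(x_R)$, $\nabla^2\widehat f_k(x_R)$, and the sample covariance $\widehat S_k$ of its gradients at $x_R$. For a unit vector $u$, the server computes
\[
\widehat G=\nabla^2\widehat f(x_R),\qquad \check x=x_R-\widehat G^{-1}\nabla\widehat f(x_R),\qquad
\widehat\sigma_u^2=u^\top\widehat G^{-1}\Big(\sum_kp_k^2\widehat S_k\Big)\widehat G^{-1}u .
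\]

\begin{prop}\label{prop:plug}
In the setting of Theorem~\ref{thm:upper}, suppose that $\alpha>2$ and $\Delta_R=O(d/n)$. For every deterministic sequence of unit vectors $u$,
\[
\widehat\sigma_u^2-u^\top G^{-1}SG^{-1}u\overset{\P}{\longrightarrow}0
\qquad\text{and}\qquad
\frac{\sqrt n\,u^\top(\check x-x^*)}{\widehat\sigma_u}\overset{d}{\longrightarrow}\cN(0,1).
\]
\end{prop}

Consequently, $\log_q\log_dn+O(1)$ rounds give Wald intervals with asymptotically exact coverage and the benchmark length.

\subsection{A Single Coefficient in One Round}

Since $x_2^*$ is one number, one might expect it to be $d$ times cheaper than $x^*$. The obstacle is that a client does not know which direction of its gradient affects $x_2^*$. That direction depends on the covariates of the other clients.

\begin{thm}[Lower bound for one coefficient]\label{thm:ci}
Fix an integer $q\ge2$. There are constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $d^2\le B\le cd^{q+1}$, $0<\zeta\le1$ and $n\ge1$. Suppose that client $1$ sends one message of $B$ bits before hearing from anyone, and that the server has the complete data of all other clients. For every estimator $\widehat x_2$ there is an instance in $\cP_d(\zeta)$ on which
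\[
\P\big(|\widehat x_2-x_2^*|^2\ge c\,\zeta^{2q}d/B\big)\ge0.9 .
\]
Here $x_2^*$ denotes the second coordinate of $x^*$.
\end{thm}

Apply the theorem to the midpoint of an interval with coverage at least $95\%$ throughout $\cP_d(\zeta)$. On some instance, the interval has length at least $\zeta^q\sqrt{cd/B}$ with probability at least $0.85$. If $\zeta$ is constant and $n\asymp d^\alpha$, taking $q>\alpha$ shows that length $O_\P(n^{-1/2})$ requires $B=\Omega(nd)$.

The theorem also limits online inference. Consider a one-pass algorithm that reads $n$ observations from $\cD_1$ and then $n$ from $\cD_2$. Its memory at the change point is a message from client $1$. It therefore needs $\Omega(nd)$ bits of memory to produce such an interval.

\section{Conclusion and Future Work}\label{sec:con}

Heterogeneity need not increase the asymptotic variance in federated logistic regression, but it has an unavoidable cost in communication. In one round, that cost is the size of the data. Over several rounds, the best order of convergence equals the order of the highest derivative that fits in a message.

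Some gaps remain. For $R\ge2$ and $B$ in the interior of a bandwidth range, we determine the order $q$ but not the exact exponent of the error. Our constants depend on $q$ and $R$, so the results do not cover fixed $d$ with $n\to\infty$. The lower bounds also need unknown non-Gaussian dependence among the covariates, because a Gaussian design is described by $O(d^2)$ parameters. It would be useful to identify broader covariate models that admit short summaries. Finally, Algorithm~\ref{alg} uploads raw records, and the corresponding trade-off under a privacy constraint is not addressed here.

\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{as} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Barnes and \"Ozg\"ur(2019)]{barnes} L.~P. Barnes and A.~\"Ozg\"ur. Minimax bounds for distributed logistic regression. arXiv:1910.01625, 2019.
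\bibitem[Bickel(1975)]{bickel} P.~J. Bickel. One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.}, 70, 1975.
\bibitem[Dexter et~al.(2024)]{dexter} G.~Dexter, P.~Drineas, and R.~Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.
\bibitem[Doikov and Nesterov(2022)]{doikov} N.~Doikov and Y.~Nesterov. Local convergence of tensor methods. \emph{Math. Program.}, 193, 2022.
\bibitem[Duan et~al.(2020)]{duan} R.~Duan et al. Learning from electronic health records across multiple sites: a communication-efficient and privacy-preserving distributed algorithm. \emph{J. Amer. Med. Inform. Assoc.}, 27, 2020.
\bibitem[Ghadiri et~al.(2024)]{ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem[Gu and Chen(2024)]{gu} J.~Gu and S.~X. Chen. Statistical inference for decentralized federated learning. \emph{Ann. Statist.}, 52, 2024.
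\bibitem[Huggins et~al.(2017)]{huggins} J.~Huggins, R.~Adams, and T.~Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}, 2017.
\bibitem[Jordan et~al.(2019)]{jly} M.~I. Jordan, J.~D. Lee, and Y.~Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\bibitem[Levin et~al.(2026)]{levin} I.~Levin, M.~Shuklin, E.~Moulines, P.~Mangold, and S.~Samsonov. Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629, 2026.
\bibitem[Li et~al.(2021a)]{li} X.~Li, J.~Liang, X.~Chang, and Z.~Zhang. Statistical estimation and inference via Local SGD in federated learning. arXiv:2109.01326, 2021.
\bibitem[Li et~al.(2021b)]{lww} Y.~Li, R.~Wang, and D.~P. Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SIAM J. Comput.}, 50, 2021.
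\bibitem[Lin and Xi(2011)]{linxi} N.~Lin and R.~Xi. Aggregated estimating equation estimation. \emph{Stat. Interface}, 4, 2011.
\bibitem[Mangold et~al.(2025)]{mangold} P.~Mangold, A.~Durmus, A.~Dieuleveut, S.~Samsonov, and E.~Moulines. Refined analysis of constant step size federated averaging and federated Richardson--Romberg extrapolation. \emph{AISTATS}, 2025.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Munteanu et~al.(2018)]{munteanu} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P. Woodruff. On coresets for logistic regression. \emph{NeurIPS}, 2018.
\bibitem[Nisan and Wigderson(1993)]{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
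\bibitem[Tsitsiklis and Luo(1987)]{tl} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3, 1987.
\bibitem[Vershynin(2012)]{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Zhang et~al.(2013a)]{zdjw} Y.~Zhang, J.~Duchi, M.~I. Jordan, and M.~J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{NeurIPS}, 2013.
\bibitem[Zhang et~al.(2013b)]{zdw} Y.~Zhang, J.~Duchi, and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.}, 14, 2013.
\end{thebibliography}

\appendix
\begin{center}{\Large Supplementary Material}\end{center}

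\section{Proofs for the Lower Bound}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $q$, $R$, $K$ and the weights.

\subsection{Main Proof}

\paragraph{Part 1: A chain of random polynomial maps.}
Put $m=\lfloor(d-2)/(q(R+1))\rfloor$, and let $\ell\in\{1,\dots,m\}$ be chosen later. Coordinate $1$ is the intercept. Among coordinates $3,\dots,d$, choose disjoint \textit{blocks} numbered $0,\dots,R$, each divided into $q$ \textit{sub-blocks}. The sub-blocks of block $0$ have dimensions $m,\ell,\dots,\ell$, and all other sub-blocks have dimension $m$. The remaining coordinates, including coordinate $2$, are called \textit{free}.

Let $D_r$ be the product of the sub-block dimensions of block $r-1$. Thus $D_1=m\ell^{q-1}$, and $D_r=m^q\ge D_1$ for $r\ge2$. Let $\nu_r$ be the product of the uniform distributions on the unit spheres of the sub-blocks of block $r$.

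We view a $qm\times D_r$ array $W$ as a $q$-linear map from the sub-blocks of block $r-1$ to block $r$. Let $\|W\|_\op$ be the supremum of $\|W[y_1,\dots,y_q]\|$ over unit vectors. If the entries are independent standard normals, then $\|W\|_\op\le\Lambda\sqrt m$ with probability at least $1/2$, for some $\Lambda=\Lambda(q)$. Indeed, taking $1/(2q+2)$-nets of the $q+1$ spheres bounds $\|W\|_\op$ by twice the maximum of at most $(4q+5)^{2qm}$ standard normals.

Draw $W_0,\dots,W_R$ independently, where $W_0\sim\nu_0$ and, for $r\ge1$, $W_r$ is a standard Gaussian array conditioned on $\|W_r\|_\op\le\Lambda\sqrt m$. For $y=(y_1,\dots,y_q)$ in block $r-1$, define
\[
\Phi_r(y)=m^{-1/2}W_r[y_1,\dots,y_q],\qquad z_0=W_0,\qquad z_r=\Phi_r(z_{r-1}).
\]
Multilinearity gives
\begin{equation}\label{eq:lip}
\Phi_r(ty)=t^q\Phi_r(y),\qquad
\|\Phi_r(y)-\Phi_r(y')\|\le q\Lambda\max(\|y\|,\|y'\|)^{q-1}\|y-y'\|.
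\end{equation}
In particular, $\|z_r\|\le C$ for all $r\le R$.

\paragraph{Part 2: The instance.}
For $r\ge1$, \textit{link $r$} is the following distribution of covariates $(u,w)$ on blocks $r-1$ and $r$. Take independent standard Gaussian vectors $u=(u_1,\dots,u_q)$ and $\eta$, and put
\[
s_i=\frac{u_i}{\|u_i\|},\qquad M=\frac{W_r[\,\cdot\,,s_2,\dots,s_q]}{\Lambda\sqrt m},\qquad
w=Mu_1+(I-MM^\top)^{1/2}\eta .
\]
The square root exists because $\|M\|\le1$.

Call client $1$ the \textit{odd party}, and call clients $2,\dots,K$ together the \textit{even party}. A party \textit{owns} the $W_r$ whose index has its parity. Write $\pi_r$ for the total weight of the owner of $W_r$. At each client, the first covariate equals $1$, the links owned by its party are drawn independently, and all other covariates are independent standard normals. This is well defined because links of equal parity occupy disjoint blocks. Note that for the even party, block $0$ is independent of all other covariates.

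Since $\psi$ is analytic and is not a polynomial, we can fix $t_0\in(0,1)$ with $\psi^{(q+1)}(t_0)\ne0$. Put $\lambda=\psi''(t_0)$ and $x^\circ=t_0e_1$. The labels follow the logistic model with parameter $x^\circ$ for the odd party and $x^\circ+\rho z_0$ for the even party. Here $z_0$ is placed in block $0$, and $\rho>0$ is at most a small constant.

\begin{lem}\label{lem:inst}
The covariates satisfy Assumption~\ref{a:cov} with $\E aa^\top=I$. Moreover, $\|\nabla^2f(x)-\lambda I\|\le C\|x-x^\circ\|$ for all $x$, and $\|x^*-x^\circ\|\le C\rho$.
\end{lem}

It follows that every realization belongs to $\cP_d(\zeta)$ if $\rho=\rho_0\zeta$ for a small constant $\rho_0$.

\paragraph{Part 3: The minimizer encodes the chain.}

\begin{lem}\label{lem:chain}
Let $y^{(r)}$ be block $r$ of $x^*$. There are nonzero numbers $\tau_0,\dots,\tau_R$, not depending on $W_0,\dots,W_R$, such that
\[
\|y^{(r)}/\tau_r-z_r\|\le C\rho\quad(0\le r\le R),\qquad
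\tau_r^2\asymp m\,(\rho^{2q}/D_1)^{q^{r-1}}\quad(1\le r\le R).
\]
\end{lem}

\paragraph{Part 4: No protocol can follow the chain.}
Condition on the public randomness and on that of the server. All bounds below are uniform in their values. The \textit{input} of a party consists of the $W_r$ that it owns and its private randomness, including the randomness that generates its data. The two inputs are independent, and each upload is a function of one input and the uploads of earlier rounds. Let $\cH_r$ consist of all uploads in the first $r$ rounds together with $W_0,\dots,W_{r-1}$.

\begin{lem}[Round elimination by transportation]\label{lem:chase}
Suppose that the uploads contain at most $T$ bits in total. There is a random vector $\widetilde z_R\sim\nu_R$, independent of $\cH_R$, such that
\[
\E\|z_R-\widetilde z_R\|^2\le C\Big(\frac{T+1}{mD_1}+\frac1m\Big).
\]
It can be generated from $(\cH_R,z_R)$ and fresh randomness.
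\end{lem}

\paragraph{Part 5: Conclusion.}
We have $T=KRB$. For a large constant $A$, choose
\begin{equation}\label{eq:ell}
\ell=\big\lceil(AB/m^2)^{1/(q-1)}\big\rceil .
\end{equation}
Since $B\ge m^2$, this gives $AB\le mD_1\le2^{q-1}AB$. Since $B\le cd^{q+1}$, we have $\ell\le m$ once $c$ is small enough. For $A$ and $d$ large, Lemma~\ref{lem:chase} and Markov's inequality show that $\|z_R-\widetilde z_R\|\le1/8$ with probability at least $0.95$. For $\rho_0$ small, Lemma~\ref{lem:chain} gives $\|y^{(R)}/\tau_R-z_R\|\le1/8$.

Let $\widehat y$ be block $R$ of $\widehat x/\tau_R$. It is determined by $\cH_R$, so it is independent of $\widetilde z_R$. If a unit vector $s$ lies within $1/2$ of a fixed vector $v$, then $(s^\top v)^2\ge\frac34\|v\|^2>0$. For $s$ uniform on the sphere of $\R^m$, this has probability at most $4/(3m)$. Applying this to the first sub-block gives $\P(\|\widehat y-\widetilde z_R\|\le1/2)\le4/(3m)$. Hence, with probability at least $0.9$,
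\[
\|\widehat x-x^*\|^2\ge\frac{\tau_R^2}{16}\ge c\,d\Big(\frac{\zeta^{2q}d}B\Big)^{q^{R-1}} .
\]
This probability is an average over $W_0,\dots,W_R$, so the same bound holds for some fixed realization. \qed

\subsection{Proof of Lemma~\ref{lem:inst}}

In a link, $w$ is standard Gaussian conditionally on $u_2,\dots,u_q$, so it is independent of those vectors. Also $\E wu_1^\top=\E M=0$, because $M$ is odd in $u_2$. Hence $\E aa^\top=I$.

By the Cauchy--Schwarz inequality, $\E\exp(u^\top y+w^\top y')\le\exp(\|y\|^2+\|y'\|^2)$. Every unit linear combination $Y$ of the non-intercept covariates therefore has $\E e^{tY}\le e^{t^2}$. Integrating over $t\sim\cN(0,2/9)$ gives $\E e^{Y^2/9}\le(5/9)^{-1/2}$. For a unit vector $v$ we have $(a^\top v)^2\le1+Y^2$ for some such $Y$. Thus $\E e^{(a^\top v)^2/9}\le e^{1/9}(5/9)^{-1/2}<2$.

Next, $\nabla^2f_k(x)=\E[\psi''(a^\top x)aa^\top]$ equals $\lambda I$ at $x^\circ$. It is $C$-Lipschitz by H\"older's inequality, since $\psi'''$ and the directional third moments are bounded. Finally, $\nabla f_k(x_k^*)=0$ implies $\|\nabla f(x^\circ)\|\le C\rho$. The convex function $f$ is $\lambda/2$-strongly convex on a ball of constant radius around $x^\circ$. For small $\rho$, its minimizer is therefore within $C\rho$ of $x^\circ$. \qed

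\subsection{Proof of Lemma~\ref{lem:chain}}

Fix $r$. Let $P$ be the projection onto blocks $r,\dots,R$ and the free coordinates, and put $x'=x^*-Px^*$. Both $x'$ and $x^*$ are within $C\rho$ of $x^\circ$. By Lemma~\ref{lem:inst},
\[
0=\nabla f(x^*)=\nabla f(x')+HPx^*,\qquad\|H-\lambda I\|\le C\rho,
\]
where $H$ is the average Hessian on the segment. Write $g_r=P\nabla f(x')$. Inverting $PHP$ on the range of $P$ gives
\begin{equation}\label{eq:rel}
\|Px^*+g_r/\lambda\|\le C\rho\,\|g_r\| .
\end{equation}
The error is relative to $\|g_r\|$, which matters because later blocks are much smaller than earlier ones.

We compute $g_r$ from the formula $\nabla f_k(x')=\E[\{\psi'(a^\top x')-\psi'(a^\top x_k^*)\}a]$. At every client, the free covariates and the blocks after $r$ are centered and independent of both $a^\top x'$ and $a^\top x_k^*$. Thus $g_r$ is supported on block $r$.

For $r=0$, the variable $a^\top x'$ is constant and only the labels of the even party contribute. Gaussian integration by parts gives $g_0=-\pi_0\rho(\lambda+O(\rho))z_0$. By \eqref{eq:rel}, the claim holds with $\tau_0=\pi_0\rho$.

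Now let $r\ge1$. Block $r$ is independent of $a^\top x_k^*$ at every client. It is also independent of $a^\top x'$ for the party that does not own $W_r$. For the owner, write $y^{(r-1)}=(y_1,\dots,y_q)$ and $a^\top x'=Z+\sum_iu_i^\top y_i$. Here $Z$ is independent of link $r$, and $\E(Z-t_0)^2\le C\rho^2$. Since $\E[w\mid u]=Mu_1$,
\begin{equation}\label{eq:gr}
g_r=\frac{\pi_r}{\Lambda\sqrt m}\,\E\Big[\psi'\Big(Z+\sum_iu_i^\top y_i\Big)W_r[u_1,s_2,\dots,s_q]\Big].
\end{equation}

Write $y_i=\|y_i\|v_i$ with $\|v_i\|=1$, and put $\gamma_i=u_i^\top v_i$ and $t_i=\|y_i\|\gamma_i$. The reflection $u_i\mapsto2\gamma_iv_i-u_i$ preserves $\gamma_i$, $\|u_i\|$ and the law of $u_i$. The components orthogonal to $v_i$ therefore cancel, and the expectation in \eqref{eq:gr} equals
\[
W_r[v_1,\dots,v_q]\ \E\Big[\psi'\Big(Z+\sum_it_i\Big)\gamma_1\prod_{i\ge2}\frac{\gamma_i}{\|u_i\|}\Big].
\]
We next average over the sign changes $u_i\mapsto\pm u_i$. If $V_1,\dots,V_q$ are independent and uniform on $[-1,1]$, then $q$ applications of the fundamental theorem of calculus give
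\[
2^{-q}\sum_{\varepsilon\in\{\pm1\}^q}\Big(\prod_i\varepsilon_i\Big)\psi'\Big(Z+\sum_i\varepsilon_it_i\Big)
=\Big(\prod_it_i\Big)\E_V\psi^{(q+1)}\Big(Z+\sum_iV_it_i\Big).
\]
Consequently,
\[
g_r=\frac{\pi_r}\Lambda\,\Phi_r(y^{(r-1)})\ \E\Big[\Omega\,\psi^{(q+1)}\Big(Z+\sum_iV_it_i\Big)\Big],
\qquad\Omega=\gamma_1^2\prod_{i\ge2}\frac{\gamma_i^2}{\|u_i\|}.
\]

If $u_i$ has dimension $m_i$, then $\gamma_i^2/\|u_i\|$ has mean $\E\|u_i\|/m_i\asymp m_i^{-1/2}$ and second moment $3/(m_i+2)$. Hence $\omega_r=\E\Omega$ depends only on the dimensions, $\omega_r^2\asymp m/D_r$, and $\E\Omega^2\le C\omega_r^2$. Since $\psi^{(q+1)}$ is Lipschitz, the Cauchy--Schwarz inequality shows that the last expectation is $\omega_r\{\psi^{(q+1)}(t_0)+O(\rho)\}$. Together with \eqref{eq:rel}, this yields
\[
\|y^{(r)}-\theta_r\Phi_r(y^{(r-1)})\|\le C\rho\,\|\theta_r\Phi_r(y^{(r-1)})\|,
\qquad\theta_r=-\frac{\pi_r\omega_r\psi^{(q+1)}(t_0)}{\lambda\Lambda}.
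\]
Set $\tau_r=\theta_r\tau_{r-1}^q$. Dividing by $|\tau_r|$ and using \eqref{eq:lip} proves $\|y^{(r)}/\tau_r-z_r\|\le C\rho$ by induction. Finally, $\tau_1^2/m\asymp\rho^{2q}/D_1$, and $\tau_r^2/m\asymp(\tau_{r-1}^2/m)^q$ for $r\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:chase}}

We use the inequality of \citet{talagrand}: any law $Q$ on a Euclidean space can be coupled with the standard Gaussian law so that the mean squared distance is at most $2\,\mathrm{KL}(Q\,\|\,\cN(0,I))$. Optimal couplings can be chosen measurably in $Q$ \citep[Corollary 5.22]{villani}.

The two inputs are conditionally independent given $\cH_r$. Indeed, $\cH_r$ is built by successive announcements, each a function of one input and the earlier announcements, and any such announcement preserves conditional independence.

We construct by induction vectors $\widetilde z_r\sim\nu_r$ that are independent of $\cH_r$. Put $\epsilon_r^2=\E\|z_r-\widetilde z_r\|^2$. Since $\cH_0$ is trivial, we take $\widetilde z_0=z_0$, so that $\epsilon_0=0$.

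Let $r\ge1$. By redrawing $\widetilde z_{r-1}$ from its conditional law, we may assume that it is generated from $(\cH_{r-1},z_{r-1})$ and fresh randomness. Note that $z_{r-1}$ is a function of $(\cH_{r-1},W_{r-1})$. Let $\Pi$ be the round-$r$ upload of the owner of $W_r$. Let $\Pi'$ be that of the other party, which owns $W_{r-1}$. Then
\[
\cH_r=(\cH_{r-1},\Pi,\Pi',W_{r-1}).
\]

Since $W_r$ is independent of $W_0,\dots,W_{r-2}$, the chain rule bounds the mutual information between $W_r$ and $(\cH_{r-1},\Pi)$ by $T\log2$. The law of $W_r$ has density at most $2$ with respect to the standard Gaussian. Therefore the conditional law of $W_r$ given $(\cH_{r-1},\Pi)$ has expected relative entropy at most $(T+1)\log2$ from the standard Gaussian. By Talagrand's inequality, we can generate from $(\cH_{r-1},\Pi,W_r)$ and further fresh randomness a standard Gaussian array $\widetilde W$, independent of $(\cH_{r-1},\Pi)$, with
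\[
\E\|W_r-\widetilde W\|_F^2\le2(T+1).
\]

Given $\cH_{r-1}$, the triples $(\Pi,W_r,\widetilde W)$ and $(\Pi',W_{r-1},\widetilde z_{r-1})$ are independent, because they are generated from different inputs. This has two consequences:
\begin{enumerate}
\item[(a)] $\widetilde z_{r-1}$ has law $\nu_{r-1}$ and is independent of $(W_r,\widetilde W)$;
\item[(b)] $\widetilde W$ is standard Gaussian and is independent of $(\cH_r,\widetilde z_{r-1})$.
\end{enumerate}

Put $z'=m^{-1/2}\widetilde W[\widetilde z_{r-1}]$. By (b), $z'\sim\cN(0,I/m)$ independently of $\cH_r$. Define $\widetilde z_r$ by normalizing each sub-block of $z'$. Then $\widetilde z_r\sim\nu_r$ independently of $\cH_r$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, we also have $\E\|z'-\widetilde z_r\|^2\le2q/m$.

The tensor product of the sub-blocks of $\widetilde z_{r-1}$ has second moment matrix $I/D_r$. By (a),
\[
\E\|\Phi_r(\widetilde z_{r-1})-z'\|^2=\frac{\E\|W_r-\widetilde W\|_F^2}{mD_r}\le\frac{2(T+1)}{mD_1}.
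\]
Finally, \eqref{eq:lip} gives $\|z_r-\Phi_r(\widetilde z_{r-1})\|\le C\|z_{r-1}-\widetilde z_{r-1}\|$. By Minkowski's inequality,
\[
\epsilon_r\le C\epsilon_{r-1}+\sqrt{2(T+1)/(mD_1)}+\sqrt{2q/m}.
\]
Iterating $R$ times, and redrawing $\widetilde z_R$ as above, proves the lemma. \qed

\section{Proofs for the Upper Bound}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}. Constants may now also depend on the quantities fixed in Assumptions~\ref{a:cov} and~\ref{a:scale}.

\subsection{Main Proof}

\begin{lem}\label{lem:emp}
Let $a_1,\dots,a_s$ be i.i.d.\ and satisfy Assumption~\ref{a:cov}, where $s/d\to\infty$ and $s$ is at most polynomial in $d$. Write $\E_s$ for the empirical mean. With probability tending to one, the following hold for all unit vectors $u$ and all $\|x\|\le4$:
\begin{enumerate}
\item[\emph{(i)}] $|a_i^\top u|\le\log d+r_i(u)$, where $r_i(u)\ge0$ and $\sum_ir_i(u)^2\le Cd$;
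\item[\emph{(ii)}] $\max_i\|a_i\|^2\le Cd$, and $\E_s|a^\top u|^j\le C_j(\log^jd+d^{j/2}/s)$ for each $j\ge2$;
\item[\emph{(iii)}] $\E_s[\psi''(a^\top x)aa^\top]\succeq cI$.
\end{enumerate}
The bound in \emph{(iii)} also holds for the population mean.
\end{lem}

Both $\nabla\widehat f(x^*)$ and $\nabla\widehat f_k(x_k^*)$ have expected squared norm $O(d/n)$. By (iii),
\begin{equation}\label{eq:mle}
\|x^\dagger-x^*\|^2+\max_k\|x_k^\dagger-x_k^*\|^2=O_\P(d/n),
\end{equation}
and $\nabla\widehat f(x^\dagger)=0$ with probability tending to one.

We postpone rounding to Part 4. If $N\ge n$ there is nothing else to prove, so assume that $N<n$. Since $\kappa>q$, we have $N/d^{q-1}\to\infty$. Unconditionally, each subsample is an i.i.d.\ sample. Lemma~\ref{lem:emp} therefore applies to all $K$ samples and all $KR$ subsamples.

Consider a round that uses the surrogate $\widetilde f=\sum_kp_k\widetilde f_k$. Put $\delta=\max_k\|v_k-x^\dagger\|$, and suppose that $\delta\le\varrho$. Then the server's ball contains $x^\dagger$, and all its points are within $3\varrho$ of every anchor.

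\paragraph{Part 1: Strong convexity of the surrogate.}
For $h=x-v_k$, differentiating \eqref{eq:sur} gives
\[
\nabla^2\widetilde f_k(x)-\nabla^2\widehat f_k(v_k)
=\nabla^2f_k^\sub(x)-\nabla^2f_k^\sub(v_k)
+\sum_{j=3}^q\frac{\nabla^j(\widehat f_k-f_k^\sub)(v_k)[h^{\otimes(j-2)}]}{(j-2)!}.
\]
By (i), the first difference on the right has norm at most
\[
C\sup_{\|u\|=1}\E_N\big[\min(1,|a^\top h|)(a^\top u)^2\big]\le C\big(\|h\|\log^3d+d/N\big).
\]
By H\"older's inequality, (ii), and $d^{j/2}\le d^{q-1}\le N$, the $j$th summand has norm at most $C\|h\|^{j-2}\log^jd$. All these bounds tend to zero for $\|h\|\le3\varrho$. By (iii), $\widetilde f$ is $c/2$-strongly convex on the ball. Therefore $\|x_r-x^\dagger\|\le C\|\nabla\widetilde f(x^\dagger)\|$.

\paragraph{Part 2: The gradient at the pooled estimator.}
Put $h_k=x^\dagger-v_k$ and
\[
\varphi_k(a)=\psi'(a^\top x^\dagger)-\sum_{j=0}^{q-1}\frac{\psi^{(j+1)}(a^\top v_k)}{j!}(a^\top h_k)^j .
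\]
Since $\nabla\widehat f(x^\dagger)=0$, we have $\nabla\widetilde f(x^\dagger)=\sum_kp_k(\E_N-\E_n)[\varphi_k(a)a]$. In the $k$th term, the two means are over the subsample and the full sample of client $k$. Given the data and the earlier rounds, that difference has expected squared norm at most $Cd\,\E_n\varphi_k^2/N$.

Taylor's theorem at orders $q$ and $q-1$ gives $|\varphi_k(a)|\le C\min(|a^\top h_k|^q,|a^\top h_k|^{q-1})$. Apply (i) in the direction of $h_k$, using the first bound when $r_i\le\log d$ and the second otherwise. This gives
\[
\E_n\varphi_k^2\le C(\delta\log d)^{2q}+C(d\delta^2)^{q-1}/n .
\]
Since $d^{q-1}\le N$ and $\delta\le1$, Markov's inequality and Part 1 yield
\begin{equation}\label{eq:rec}
\|x_r-x^\dagger\|^2=\tO\Big(\frac{d^2}B\delta^{2q}+\frac dn\delta^2\Big).
\end{equation}

\paragraph{Part 3: Induction over rounds.}
Let $\epsilon=\min\{\alpha-1,\kappa-2,2\beta\}$, omitting the last entry when $\beta=0$. Note that $\Delta_0=\zeta^2$ and $\Delta_r=(d^2/B)\Delta_{r-1}^q$. Suppose that, at the start of round $r$,
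\begin{equation}\label{eq:hyp}
\delta^2=\tO(\Delta_{r-1}+d/n)\qquad\text{and}\qquad\Delta_{r-1}=O(d^{-\epsilon}).
\end{equation}
Then $\delta\le\varrho$ with probability tending to one, and \eqref{eq:rec} gives $\|x_r-x^\dagger\|^2=\tO(\Delta_r+d^{1-\epsilon}/n)$. This is the claimed bound, and it implies \eqref{eq:hyp} for round $r+1$.

If $\beta>0$, then \eqref{eq:hyp} holds for $r=1$ by \eqref{eq:mle}. If $\beta=0$, the first round minimizes $\sum_kp_kf_k^\sub$, which is strongly convex by (iii). Its gradient at $x^\dagger$ has conditional expected squared norm $O(d/N)$. Hence $\|x_1-x^\dagger\|^2=\tO(\Delta_1)$, and the induction starts at $r=2$.

\paragraph{Part 4: Rounding.}
A client rounds its first anchor before computing derivatives at it. By (ii), every uploaded number is bounded by a fixed power of $d$. Numbers outside that range are clipped. On the server's ball, the objective is Lipschitz in the uploaded covariates and derivatives, with a constant polynomial in $d$. Thus $O(\log d)$ bits per number make the uniform error in the objective at most $n^{-4}$. By strong convexity of the exact objective, the minimizer then moves by $O(n^{-2})$, which is negligible. Each message has $O((Nd+d^q)\log d)\le B$ bits. \qed

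\subsection{Proof of Lemma~\ref{lem:emp}}

Put $t=\log d$ and $r_i(u)=(|a_i^\top u|-t)_+$. For a fixed unit vector $u$ and large $d$,
\[
\E\exp\{(|a^\top u|-t/2)_+^2/\sigma^2\}\le1+2e^{-t^2/(4\sigma^2)}\le1+1/s .
\]
Hence $\sum_ir_i(2u)^2\le12\sigma^2d$ except with probability $e^{1-3d}$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. The convex hull of the doubled net contains the unit ball, and $\sum_ir_i(\cdot)^2$ is convex. This proves (i). Part (ii) follows because $\sum_ir_i^j\le(\sum_ir_i^2)^{j/2}$.

For (iii), the Paley--Zygmund inequality gives $\P((a^\top u)^2\ge\mu/2)\ge3c_0$ for a constant $c_0>0$. Choose $C_0$ such that $\P(|a^\top x|>C_0)\le c_0$ for $\|x\|\le4$. The sets $\{a:(a^\top u)^2\ge\mu/2,\ |a^\top x|\le C_0\}$ then have probability at least $2c_0$. They are Boolean combinations of four halfspaces, so they form a class of VC dimension $O(d)$. Since $s/d\to\infty$, all their empirical frequencies exceed $c_0$ with probability tending to one. Thus (iii) and its population version hold with $c=c_0\mu\psi''(C_0)/2$. \qed

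\section{Proofs of Corollaries~\ref{cor:one} and~\ref{cor:rounds}}

For Corollary~\ref{cor:one}, choose an integer $q>\alpha$. Let $c'$ be the constant of Theorem~\ref{thm:lower} for $R=1$, and put $c=c'\zeta^{2q}$. Suppose that $B<c\,nd/L$. For large $d$, the budget $B'=\max(B,d^2)$ still satisfies $B'<c\,nd/L\le c'd^{q+1}$. The theorem then gives an instance with squared error at least $cd^2/B'>Ld/n$ with probability at least $0.9$, a contradiction.

For Corollary~\ref{cor:rounds}, the lower bound is of order $d^{-L_R}$ and $\Delta_R\asymp d^{-U_R}$, where
\[
L_R=2\beta q^R+(\kappa-1)q^{R-1}-1,\qquad U_R=2\beta q^R+(\kappa-2)\frac{q^R-1}{q-1}.
\]
Thus $R$ rounds are insufficient if $L_R<\alpha-1$ and sufficient if $U_R>\alpha-1$. Part (i) follows from $L_1=U_1$. The least $R$ with $L_R\ge\alpha-1$ is $R_0$, so $R^*\ge R_0$.

If $q\ge3$, then $(\kappa-2)q>\kappa-1$, so $U_{R+1}>L_R$. If $q=2$, then $\kappa-2<1$, so $U_{R+j}>L_R$ whenever $2^{j+1}(\kappa-2)\ge\kappa-1$. This holds for $j=1$ when $\kappa\ge7/3$, and for $j=\lceil\log_2\frac{\kappa-1}{\kappa-2}\rceil-1$ in general. \qed

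\section{Proofs for Inference}

\subsection{Proof of Proposition~\ref{prop:plug}}

Rounding is negligible, as in Appendix~\ref{app:upper}. Theorem~\ref{thm:upper} and \eqref{eq:mle} give $\|x_R-x^*\|=\tO(\sqrt{d/n})$.

For i.i.d.\ vectors with bounded sub-Gaussian norm and $n\ge d$, the empirical second moment matrix has error $O_\P(\sqrt{d/n})$ \citep[Remark 5.40]{vershynin}. Apply this to $\sqrt{\psi''(a^\top x^*)}\,a$ and to $\nabla f(x^*;\xi)$. At $x^*$, the empirical Hessian and the sample gradient covariances are then within $O_\P(\sqrt{d/n})$ of $G$ and $S_k$. By Lemma~\ref{lem:emp}(ii) with $j\le3$ and $n\ge d^2$, these matrices are Lipschitz in $x$ with constants $\tO(1)$. Their errors are therefore $\tO(\sqrt{d/n})$ on the whole segment from $x^*$ to $x_R$.

Since $G\succeq cI$, this proves the consistency of $\widehat\sigma_u^2$. If $H$ is the average empirical Hessian on that segment, it also gives
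\[
\check x-x^*=(I-\widehat G^{-1}H)(x_R-x^*)-\widehat G^{-1}\nabla\widehat f(x^*)=-G^{-1}\nabla\widehat f(x^*)+\tO(d/n).
\]
The remainder is $o_\P(n^{-1/2})$ because $\alpha>2$. The vector $\nabla\widehat f(x^*)$ has mean zero and covariance $S/n$. Conditioning on $a$ shows that $S_k\succeq\E[\psi''(a^\top x_k^*)aa^\top]\succeq cI$. Directional third moments are bounded, so Lyapunov's theorem and Slutsky's lemma complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Take the instance of Appendix~\ref{app:lower} with $R=1$, $\rho=\rho_0\zeta$, and $\ell$ as in \eqref{eq:ell}. Denote its minimizer by $\bar x$, and let $\bar y\in\R^m$ be the first sub-block of block $1$ of $\bar x$. The objective is even in the free coordinate $2$, so $e_2^\top\bar x=0$.

\paragraph{Part 1: Attaching the target coefficient.}
The even party owns no link, so its non-intercept covariates are standard Gaussian. Give that party a further independent vector $v$, uniform on the unit sphere of the first sub-block of block $1$. Change the covariance of its non-intercept covariates to $I+\frac12(e_2v^\top+ve_2^\top)$. Keep the local parameters and the distribution of client $1$ unchanged. From now on, $f$ and $x^*$ refer to this modified instance.

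The new covariance has eigenvalues in $[1/2,3/2]$. The argument of Lemma~\ref{lem:inst} shows that the instance is in $\cP_d(\zeta)$, that $\|x^*-x^\circ\|\le C\rho$, and that
\[
\|\nabla^2f(x)-\lambda\Sigma\|\le C\|x-x^\circ\|,\qquad\Sigma=I+\frac{\pi_0}2(e_2v^\top+ve_2^\top).
\]
The joint law of the covariates other than the second is unchanged, and neither $a^\top\bar x$ nor the local models involve the second covariate. Hence only the second coordinate of $\nabla f(\bar x)$ can be nonzero. Gaussian integration by parts gives
\[
\nabla f(\bar x)=\frac{\pi_0}2(\lambda+O(\rho))(v^\top\bar y)\,e_2 .
\]
We have $x^*-\bar x=-H^{-1}\nabla f(\bar x)$ with $\|H-\lambda\Sigma\|\le C\rho$, and $(\Sigma^{-1})_{22}=(1-\pi_0^2/4)^{-1}$. Therefore
\begin{equation}\label{eq:x2}
e_2^\top x^*=-(1+O(\rho))\,\chi\,v^\top\bar y,\qquad\chi=\frac{\pi_0/2}{1-\pi_0^2/4}.
\end{equation}

\paragraph{Part 2: The server cannot predict it.}
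Let $\Pi$ be the message of client $1$. Apply Lemma~\ref{lem:chase} to the protocol in which only client $1$ speaks, and let $\widetilde z$ be the first sub-block of $\widetilde z_1$. It is uniform on the sphere and independent of $(\Pi,W_0)$. By Lemmas~\ref{lem:chain} and~\ref{lem:chase},
\[
\E\|\bar y/\tau_1-\widetilde z\|^2\le C(\rho_0^2+A^{-1}+m^{-1}).
\]

The vector $v$ and the private randomness of the even party are independent of $(\Pi,W_0,W_1,\widetilde z)$. It follows that $\widetilde z$ is independent of the pair consisting of $v$ and everything the server sees. By rotation invariance, $\Gamma=\sqrt m\,v^\top\widetilde z$ is then independent of $\widehat x_2$. It has unit variance and converges in law to $\cN(0,1)$. It also follows that $v$ is independent of $\bar y/\tau_1-\widetilde z$, and we have $\E vv^\top=I/m$. Thus \eqref{eq:x2} gives
\[
\E\Big(\frac{\sqrt m\,e_2^\top x^*}{\chi\tau_1}+\Gamma\Big)^2\le C(\rho_0^2+A^{-1}+m^{-1}).
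\]

Choose $\rho_0$ small and $A$ and $d$ large, so that the quantity in parentheses on the left exceeds $0.025$ in absolute value with probability at most $0.05$. For large $m$, every interval of length $0.1$ contains $\Gamma$ with probability at most $0.05$. Hence, with probability at least $0.9$,
\[
|\widehat x_2-e_2^\top x^*|^2\ge(0.025\chi)^2\,\frac{\tau_1^2}m\ge c\,\frac{\zeta^{2q}d}B .
\]
Fixing a suitable realization of $(W_0,W_1,v)$ completes the proof. \qed

\end{document}
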